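# Hybrid Projection Algorithms with Vanishing Control Sequences for Generalized Equilibrium Problems and Strictly Pseudocontractive Mappings

Claude

*Autonomous unpublished manuscript*

We study the shrinking projection algorithm of Kim, Cho, and Qin when its relaxation parameter, two mixing weights, and two step sizes may all degenerate together. Under the original bounds that make the steps nonexpansive, and a condition on the variation of the weights and step sizes, we prove strong convergence whenever three explicit series diverge. For monotone control sequences of power order, this gives exactly the set of exponents that guarantee convergence in all Hilbert spaces.

## 1. Introduction and Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, $P_C$ is the metric projection onto $C$, and $F(S)$ is the set of fixed points of a mapping $S$. We call $S:C\to C$ a $k$-strict pseudocontraction, where $0\le k<1$, if

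$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(x-Sx)-(y-Sy)\|^2,\quad\forall x,y\in C.$$

The case $k=0$ is that of nonexpansive mappings. We call $A:C\to H$ $\alpha$-inverse-strongly monotone, where $\alpha>0$, if

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C.$$

The generalized equilibrium problem for $A$ and a bifunction $F:C\times C\to\mathbb R$ asks for a point of

$$EP(F,A)=\{x\in C:F(x,y)+\langle Ax,y-x\rangle\ge0,\ \forall y\in C\}.$$

For $A=0$ this set is written $EP(F)$. For $F=0$ it is the solution set $VI(C,A)$ of a variational inequality. We use the standard hypotheses, for all $x,y,z\in C$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and weakly lower semicontinuous.

Building on the shrinking projection method of Takahashi, Takeuchi, and Kubota [2] and on work of Tada and Takahashi [3], Kim, Cho, and Qin [1] obtained the following theorem.

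**Theorem KCQ.** *Let $F_1,F_2$ satisfy (A1)–(A4), let $A,B:C\to H$ be $\alpha$- and $\beta$-inverse-strongly monotone, and let $S:C\to C$ be a $k$-strict pseudocontraction. Suppose that $\mathcal F=EP(F_1,A)\cap EP(F_2,B)\cap F(S)\ne\emptyset$. From $x_1\in C_1=C$, define $u_n,v_n\in C$ and $x_{n+1}$ by*

$$\begin{gathered}
F_1(u_n,u)+\langle Ax_n,u-u_n\rangle+\tfrac1{r_n}\langle u-u_n,u_n-x_n\rangle\ge0,\quad\forall u\in C,\\
F_2(v_n,v)+\langle Bx_n,v-v_n\rangle+\tfrac1{s_n}\langle v-v_n,v_n-x_n\rangle\ge0,\quad\forall v\in C,\\
z_n=\gamma_nu_n+(1-\gamma_n)v_n,\\
y_n=\alpha_nx_n+(1-\alpha_n)\big(\beta_nz_n+(1-\beta_n)Sz_n\big),\\
C_{n+1}=\{w\in C_n:\|y_n-w\|\le\|x_n-w\|\},\qquad x_{n+1}=P_{C_{n+1}}x_1.
\end{gathered}\tag{Υ}$$

*If $\alpha_n,\beta_n,\gamma_n,r_n,s_n$ stay in compact subsets of $[0,1)$, $[k,1)$, $(0,1)$, $(0,2\alpha)$, $(0,2\beta)$, respectively, then $x_n\to P_{\mathcal F}x_1$.*

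The statement printed in [1] allows $\inf\gamma_n=0$, but its proof needs a positive lower bound; see Remark 2.5.

Later work has enlarged the class of problems. Cholamjiak and Suantai [5] treated systems of generalized equilibrium problems with countably many strict pseudocontractions. Uba [6] recently treated countable systems in Banach spaces, with constant weights and step sizes bounded away from zero. As for the controls, Kimura and Takahashi [4] showed that the shrinking projection method needs only $\liminf\alpha_n<1$. That condition still requires a nondegenerate subsequence, whereas weak convergence of Mann's iteration needs only a divergent series [7].

In this paper we leave (Υ) unchanged and allow $1-\alpha_n$, $1-\beta_n$, $\gamma_n$ (or $1-\gamma_n$), $r_n$, and $s_n$ to tend to zero simultaneously. Theorem 2.1 gives a joint criterion which contains Theorem KCQ. Theorem 2.3 concerns monotone controls of respective orders $n^{-a},n^{-b},n^{-c},n^{-p},n^{-q}$, with $1-\gamma_n$ bounded away from zero. It shows that these orders guarantee convergence if and only if

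$$a+2\max\big\{b,\ c+2p,\ 2q-\min\{b,c,q\}\big\}\le1.\tag{1.1}$$

We write $X\lesssim Y$ if $X\le KY$ for a constant $K$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. Five lemmas are needed. The first four are known or follow quickly from known results.

**Lemma 1.1** (see [8, 9]). *A $k$-strict pseudocontraction $S$ is Lipschitz continuous. For $t\in[k,1]$, the mapping $S_t=tI+(1-t)S$ satisfies*

$$\|S_tx-S_ty\|^2\le\|x-y\|^2-(1-t)(t-k)\|(x-Sx)-(y-Sy)\|^2.$$

**Lemma 1.2** (see [10, 11]). *Let $F$ satisfy (A1)–(A4). For $r>0$ and $x\in H$, exactly one point $z=T^F_rx\in C$ satisfies $F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_r^F$ is firmly nonexpansive, and its fixed point set is $EP(F)$.*

**Lemma 1.3.** *Let $F$ satisfy (A1)–(A4), let $A$ be $\alpha$-inverse-strongly monotone, and put $U_r=T_r^F(I-rA)$. Then $F(U_r)=EP(F,A)$, and for $x,x'\in C$ and $r,t>0$,*

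$$\|U_rx-U_rx'\|^2\le\|x-x'\|^2-\Big(1-\frac r{2\alpha}\Big)\|(x-U_rx)-(x'-U_rx')\|^2,\tag{1.2}$$

$$\|U_tx-U_rx\|\le|1-t/r|\,\|x-U_rx\|.\tag{1.3}$$

*Proof.* The first assertion follows from the definitions. For $u=U_rx$ and $u'=U_tx'$, the defining inequalities and (A2) give

$$\Big\langle\frac{x-u}r-\frac{x'-u'}t-(Ax-Ax'),\,u-u'\Big\rangle\ge0.$$

For $x'=x$ this reads $\|u-u'\|^2\le(t/r-1)\langle x-u,u-u'\rangle$, which gives (1.3). For $t=r$ and $y=(x-u)-(x'-u')$, it gives

$$\langle y,u-u'\rangle\ge r\langle Ax-Ax',x-x'-y\rangle\ge-\frac r{4\alpha}\|y\|^2.$$

Expanding $\|x-x'\|^2=\|u-u'+y\|^2$ proves (1.2). □

A set $\Gamma\subset H\times H$ is monotone if $\langle M-M',u-u'\rangle\ge0$ for all $(u,M),(u',M')\in\Gamma$.

**Lemma 1.4.** *Let $\Gamma\subset C\times\mathbb B$ be monotone, where $\mathbb B$ is a closed ball. There is a bifunction $F$ satisfying (A1)–(A4) such that, for all $(u,M)\in\Gamma$ and $r>0$,*

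$$T_r^F(u+rM)=u,\qquad EP(F)\subset\{x:\langle M,x-u\rangle\le0\}.$$

*Proof.* Extend $\Gamma$ to a set $\Gamma'$ that is maximal among the monotone subsets of $H\times\mathbb B$. The Debrunner–Flor theorem [12] says that, for each $x\in H$, some pair $(x,M)$ with $M\in\mathbb B$ can be added to such a subset without destroying monotonicity. Hence

$$F(x,y)=\sup\{\langle M,y-x\rangle:(x,M)\in\Gamma'\}$$

is finite. Conditions (A1), (A2), and (A4) are immediate. By maximality, $\Gamma'$ is closed under strong convergence in the first variable and weak convergence in the second. Together with the weak compactness of $\mathbb B$, this gives (A3). Both assertions follow from $F(u,y)\ge\langle M,y-u\rangle$ and (A2). □

The next lemma is our main tool. The usual argument bounds the sum of the squared depths of the cuts. We bound the sum of the depths themselves, for normals that depend on both position and time. The subdivision in Step 3 is in the spirit of Young's estimate for Stieltjes sums [13].

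**Lemma 1.5.** *Let $D_1\subset H$ be closed and convex, and let $o\in H$. Suppose that $x_n=P_{D_n}o$ for $1\le n\le N+1$, where*

$$D_{n+1}=\{w\in D_n:\langle g_n,x_n-w\rangle\ge\delta_n\}\ne\emptyset,\qquad\delta_n>0.$$

*Suppose also that $\|g_m-g_n\|\le\|x_m-x_n\|+|\sigma_m-\sigma_n|$ for $m,n\le N$, where $\sigma_1\le\dots\le\sigma_N$. Then, with an absolute constant,*

$$\sum_{n=1}^N\delta_n\lesssim\|g_1\|^2+\big(\|x_{N+1}-o\|^2-\|x_1-o\|^2\big)+(\sigma_N-\sigma_1)^2.$$

*Proof.* Take $o=0$, and put $V_n=\|x_n\|^2/2$, $\Delta_n=\|x_{n+1}-x_n\|$, and $\sigma_{N+1}=\sigma_N$. Say that cut $j$ is *tight at* $n>j$ if $\langle g_j,x_j-x_n\rangle=\delta_j$.

Replacing $D_1$ by the convex hull of $x_1,\dots,x_{N+1}$ changes no $x_n$ and makes all constraints polyhedral. We can therefore fix multipliers $\mu_j^n\ge0$, vanishing unless cut $j$ is tight at $n$, such that $\langle x_n+\sum_{j<n}\mu_j^ng_j,w-x_n\rangle\ge0$ on $D_1$. If $j<l$ and $\mu_j^n>0$, then $\langle g_j,x_n-x_l\rangle\ge0$. Consequently,

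$$V_l-V_n-\tfrac12\|x_l-x_n\|^2\ge\sum_{j=i}^{n-1}\mu_j^n\langle g_j,x_n-x_l\rangle,\qquad i\le\min\{l,n\}.\tag{1.4}$$

In particular, $\|x_l-x_n\|^2\le2(V_l-V_n)$ for $l\ge n$. Since $x_{n+1}\ne x_n$, (1.4) also forces $\mu_n^{n+1}>0$. Thus $\delta_n=\langle g_n,x_n-x_{n+1}\rangle$.

For an interval of indices $I=[m,n]$, put

$$\delta(I)=\sum_{m\le j<n}\delta_j,\qquad\sigma(I)=\sigma_n-\sigma_m,\qquad R(I)=\operatorname{diam}\{x_j:j\in I\}+\sigma(I).$$

Normals with indices in $I$ differ by at most $R(I)$. Call $I$ *light* if $\sum_{j\ge m}\mu_j^l\le\varepsilon$ for every $l\in I$. Here $\varepsilon$ is a small absolute constant, and the implied constants in Steps 1–3 do not depend on it. Subintervals of a light interval are light. In Steps 1–3, $I=[m,n]$ is light and $m<n$.

*Step 1.* Suppose that cut $j$ is tight at $l$, with $m\le j<l\le n$, and put $\rho=\sqrt{2(V_l-V_{j+1})}$. Since $\langle g_j,x_l-x_{j+1}\rangle=0$, (1.4) gives

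$$\tfrac12\rho^2\le\sum_{i=j+1}^{l-1}\mu_i^l\langle g_i-g_j,x_{j+1}-x_l\rangle\le\varepsilon(\Delta_j+\rho+\sigma[j,l])\rho.$$

Hence

$$V_l-V_{j+1}\lesssim\varepsilon^2(\Delta_j^2+\sigma[j,l]^2).\tag{1.5}$$

Call $i\in[m,n)$ *free* if no cut $j\in[m,i)$ is tight at any $l\in(i,n]$. The index $m$ is free. Let $i$ be free, and let $i'$ be the next free index, or $n$ if there is none. The indices strictly between $i$ and $i'$ are covered by intervals $[j+1,l-1]$ with cut $j$ tight at $l$. Freeness forces $i\le j<l\le i'$.

In a minimal subcover the values of $j$ are distinct, and no index is covered more than twice. Thus $\sum\Delta_j^2\le\Delta_i^2+2(V_{i'}-V_{i+1})$ and $\sum\sigma[j,l]\le3\sigma[i,i']$. Summing (1.5) and absorbing a term, we obtain

$$V_{i'}-V_{i+1}\lesssim\varepsilon^2R[i,i']^2.\tag{1.6}$$

*Step 2.* For free $i$, put $t_i=\mu_i^{i+1}\in(0,\varepsilon]$. Since $\mu_j^{i+1}=0$ for $m\le j<i$, (1.4) yields

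$$\Phi_i(l):=V_l-V_{i+1}+t_i\langle g_i,x_l-x_{i+1}\rangle\ge\tfrac12\|x_l-x_{i+1}\|^2,\qquad l\in I.\tag{1.7}$$

Call a free index $a$ a *record* if $t_a>t_i$ for all free $i<a$. Let $b$ be the next record, or $n$ if there is none, and put $R=R[a,b]$. We claim that

$$\Phi_a(l)\lesssim\varepsilon^2R^2,\qquad a<l\le b.\tag{1.8}$$

Let $i$ be the last free index below $l$, so that $i\ge a$ and $t_i\le t_a$. From $\Phi_i(a+1)\ge0$ we get

$$t_i\langle g_i,x_{a+1}-x_{i+1}\rangle\ge V_{i+1}-V_{a+1}\ge0.$$

This remains true with $t_a$ in place of $t_i$. Therefore $\Phi_a(i+1)\le\varepsilon R\|x_{i+1}-x_{a+1}\|$, and (1.7) gives $\Phi_a(i+1)\le2\varepsilon^2R^2$. Since $\langle g_i,x_l-x_{i+1}\rangle\le0$, (1.6) gives

$$\Phi_a(l)-\Phi_a(i+1)\le V_l-V_{i+1}+\varepsilon R\|x_l-x_{i+1}\|\lesssim\varepsilon^2R^2.$$

This proves (1.8). By (1.7) and (1.8), $R\le2(\Delta_a+\sigma[a,b])$ for small $\varepsilon$.

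If $b<n$, then $\Phi_b(b)\ge\Delta_b^2/2$, and so

$$0\le\Phi_a(b+1)\le\Phi_a(b)+(t_b-t_a)\delta_b-\tfrac12\Delta_b^2+\varepsilon R\Delta_b.$$

Thus $\Delta_b\lesssim\sqrt{(t_b-t_a)\delta_b}+\varepsilon R$. For the first record, (1.7) gives $\Delta_m^2\le2t_m\delta_m$. Let $\delta_{\rm rec}$ be the sum of $\delta_a$ over the records. Summation and the Cauchy–Schwarz inequality give

$$\sum_{\text{records }a}R[a,b]\lesssim\sqrt{\varepsilon\delta_{\rm rec}}+\sigma(I).\tag{1.9}$$

*Step 3.* Put $E(I)=\delta(I)-\langle g_m,x_m-x_n\rangle$. This is zero on intervals with at most one step. For any subdivision of $I$ into intervals $J=[i,l]$,

$$E(I)-\sum_JE(J)=\sum_J\langle g_i-g_m,x_i-x_l\rangle\le\Big(\sum_JR(J)\Big)^2.\tag{1.10}$$

We prove by induction on $n-m$ that $E(I)\le\delta(I)/2+K_0\sigma(I)^2$, with $K_0$ absolute.

Choose $c\in[m,n)$ such that $\sigma[m,c]$ and $\sigma[c+1,n]$ are at most $\sigma(I)/2$. Apply Step 2 separately to $[m,c]$ and $[c,n]$. This divides $I$ into record steps $[a,a+1]$ and shorter intervals $J=[a+1,b]$. Each such $J$ lies in $[m,c]$ or $[c+1,n]$, so $\sum\sigma(J)^2\le\sigma(I)^2/2$. By (1.9), (1.10), and the induction hypothesis,

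$$E(I)\le\tfrac12\big(\delta(I)-\delta_{\rm rec}\big)+\tfrac12K_0\sigma(I)^2+K'\big(\varepsilon\delta_{\rm rec}+\sigma(I)^2\big),$$

where $K'$ is absolute and $\delta_{\rm rec}$ counts the records of both parts. Fixing $K_0=2K'$ and $\varepsilon\le1/(2K')$ closes the induction. Hence

$$\delta(I)\le2\langle g_m,x_m-x_n\rangle+2K_0\sigma(I)^2.\tag{1.11}$$

*Step 4.* Divide $[1,N+1]$ successively into intervals $J=[m,n]$, where $n$ is the first index with $\sum_{j\ge m}\mu_j^n>\varepsilon$, or $N+1$ if there is none. Applying (1.11) to $[m,n-1]$ and adding the last step, we find

$$\delta(J)\le2\langle g_m,x_m-x_n\rangle+(2+2K_0)R(J)^2.$$

If $J$ has a predecessor $J'=[i,m]$, then $\sum_{j\ge i}\mu_j^m>\varepsilon$, and (1.4) gives

$$\langle g_m,x_m-x_n\rangle\le(V_n-V_m)/\varepsilon+R(J')R(J).$$

For the first interval, the left side is at most $\|g_1\|R(J)$. Finally, $\sum_JR(J)^2\le4(V_{N+1}-V_1)+2(\sigma_N-\sigma_1)^2$. Summing over $J$ proves the lemma. □

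## 2. Main Results

We consider control sequences with

$$0\le\alpha_n<1,\quad k\le\beta_n\le1,\quad0\le\gamma_n\le1,\quad0<r_n\le\bar r<2\alpha,\quad0<s_n\le\bar s<2\beta.\tag{2.1}$$

Put $\lambda_n=1-\alpha_n$, and assign to the three problems the weights

$$\omega_{1,n}=\frac{\gamma_nr_n^2}{r_n+(1-\gamma_n)+(1-\beta_n)},\qquad\omega_{2,n}=\frac{(1-\gamma_n)s_n^2}{s_n+\gamma_n+(1-\beta_n)},\qquad\omega_{3,n}=1-\beta_n.$$

We shall use the following condition on the variation of the controls.

(R) The sequences $\{\beta_n\}$ and $\{\gamma_n\}$ have bounded variation. Moreover, $\mathbb N$ can be partitioned into finite intervals $I$ with $\sum_I(\sum_{n\in I}\lambda_n)^{-1}<\infty$, on which the variations of $\log r_n$ and $\log s_n$ are uniformly bounded.

Condition (R) places no restriction on the variation of $\{\alpha_n\}$.

**Theorem 2.1.** *Let $F_1,F_2$ satisfy (A1)–(A4), let $A,B:C\to H$ be $\alpha$- and $\beta$-inverse-strongly monotone, and let $S:C\to C$ be a $k$-strict pseudocontraction, with $\mathcal F\ne\emptyset$. Let $\{x_n\}$ be generated by (Υ) under (2.1). Suppose that one of the following holds:*

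(i) *$\sum_n\lambda_n^2\omega_{i,n}^2=\infty$ for $i=1,2,3$;*

(ii) *condition (R) holds, and $\sum_n\lambda_n\omega_{i,n}^2=\infty$ for $i=1,2,3$.*

*Then $\{x_n\}$ converges strongly to $P_{\mathcal F}x_1$.*

*Proof.* Put $U_r=T_r^{F_1}(I-rA)$, $U'_s=T_s^{F_2}(I-sB)$, and

$$W_n=S_{\beta_n}\big(\gamma_nU_{r_n}+(1-\gamma_n)U'_{s_n}\big),\qquad d_n=x_n-W_nx_n.$$

By Lemmas 1.1 and 1.3, $\mathcal F$ is closed and convex, and $W_n$ is nonexpansive and fixes $\mathcal F$ pointwise. Since $y_n=x_n-\lambda_nd_n$, we have $\mathcal F\subset C_n$ for all $n$, and

$$C_{n+1}=\{w\in C_n:\langle d_n,x_n-w\rangle\ge\tfrac12\lambda_n\|d_n\|^2\}.\tag{2.2}$$

Thus the iteration is well defined, $\|x_n-x_1\|\le\|P_{\mathcal F}x_1-x_1\|$, and

$$\|x_n-x_m\|^2\le\|x_n-x_1\|^2-\|x_m-x_1\|^2,\qquad m\le n.\tag{2.3}$$

It follows that $x_n$ converges strongly to some $\bar x$, and it suffices to prove that $\bar x\in\mathcal F$. Since $\lambda_n\|d_n\|\le2\|x_{n+1}-x_n\|$, we also have

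$$\sum_n\lambda_n^2\|d_n\|^2<\infty.\tag{2.4}$$

First, we estimate the three terms of

$$d_n=\gamma_n(x_n-u_n)+(1-\gamma_n)(x_n-v_n)+(1-\beta_n)(z_n-Sz_n).\tag{2.5}$$

All the vectors here are bounded. For fixed $x^*\in\mathcal F$ we have $\|x_n-x^*\|^2-\|W_nx_n-x^*\|^2\lesssim\|d_n\|$. Lemma 1.1 and (1.2) then yield

$$\gamma_n\|x_n-u_n\|^2+(1-\gamma_n)\|x_n-v_n\|^2+(1-\beta_n)\|z_n-Sz_n\|^2\lesssim\|d_n\|.\tag{2.6}$$

Indeed, they directly bound the first two terms, and also the third when $\beta_n\ge(1+k)/2$. Otherwise $1-\beta_n>(1-k)/2$, and we use $(1-\beta_n)\|z_n-Sz_n\|\le\|d_n\|+\|x_n-z_n\|\lesssim\|d_n\|^{1/2}$.

Next, we show that (R) improves (2.4) to

$$\sum_n\lambda_n\|d_n\|^2<\infty.\tag{2.7}$$

Let $I=[m,n]$ be an interval of the partition; the constants below do not depend on $I$. Let $b_I$ be the sum of the variations of $\beta_i$ and $\gamma_i$ on $I$, and put

$$\Lambda_I=\sum_{i\in I}\lambda_i,\qquad E_I=\sum_{i\in I}\lambda_i\|d_i\|^2,\qquad D_I=\|x_{n+1}-x_1\|^2-\|x_m-x_1\|^2.$$

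Choose $l\in I$ minimizing $\|d_l\|$, and put $\Theta=\|d_l\|^{1/2}+b_I+D_I^{1/2}$. The ratios $r_i/r_l$ are bounded on $I$. Hence (1.3), (2.3), and (2.6) give, for $i,j\in I$,

$$\gamma_i\|x_j-U_{r_i}x_j\|\lesssim\gamma_i\|x_j-U_{r_l}x_j\|\lesssim\gamma_l\|x_l-u_l\|+b_I+D_I^{1/2}\lesssim\Theta.$$

The same bound holds for $(1-\gamma_i)\|x_j-U'_{s_i}x_j\|$. Applying (1.3) again, we get, for $m\le i<n$,

$$\max_{j\in I}\|W_{i+1}x_j-W_ix_j\|\lesssim|\beta_{i+1}-\beta_i|+|\gamma_{i+1}-\gamma_i|+\Theta\Big(\Big|\log\frac{r_{i+1}}{r_i}\Big|+\Big|\log\frac{s_{i+1}}{s_i}\Big|\Big).$$

As in [14], we measure the variation of the mappings by the partial sums $\sigma_i$ of the left side. Then $\sigma_n-\sigma_m\lesssim\Theta$ and

$$\|d_i-d_j\|\le2\|x_i-x_j\|+|\sigma_i-\sigma_j|,\qquad i,j\in I.$$

In particular, $\|d_i\|\lesssim\Theta$ on $I$. Discard the steps with $d_i=0$, which change neither $C_i$ nor $x_i$. Lemma 1.5, with $g_i=d_i/2$ and $\delta_i=\lambda_i\|d_i\|^2/4$, gives

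$$E_I\lesssim\Theta^2\lesssim(E_I/\Lambda_I)^{1/2}+b_I^2+D_I.$$

Therefore $E_I\lesssim\Lambda_I^{-1}+b_I^2+D_I$, and summation over $I$ proves (2.7).

Finally, suppose that $\bar x\notin EP(F_1,A)$. By (1.3), for large $n$,

$$\|x_n-u_n\|\ge(r_n/\bar r)\|x_n-U_{\bar r}x_n\|\gtrsim r_n.$$

If $\gamma_n\le1/2$, then (2.6) gives $\|d_n\|\gtrsim\gamma_nr_n^2\gtrsim\omega_{1,n}$. If $\gamma_n>1/2$, put $t_n=(1-\gamma_n)+(1-\beta_n)$. By (2.5), (2.6), and the Cauchy–Schwarz inequality,

$$r_n\lesssim\|d_n\|+\sqrt{t_n\|d_n\|}.$$

So again $\|d_n\|\gtrsim r_n^2/(r_n+t_n)\ge\omega_{1,n}$. This contradicts (2.4) under (i), and (2.7) under (ii). Hence $\bar x\in EP(F_1,A)$, and by symmetry $\bar x\in EP(F_2,B)$.

Consequently $\|z_n-\bar x\|\le\|x_n-\bar x\|\to0$. If $S\bar x\ne\bar x$, then (2.6) gives $\|d_n\|\gtrsim\omega_{3,n}$ for large $n$, which is impossible for the same reason. Thus $\bar x\in\mathcal F$. □

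The criterion simplifies when the step sizes do not vanish.

**Corollary 2.2.** *Let the data be as in Theorem 2.1, and let (2.1) hold. Suppose that $\beta_n,\gamma_n,r_n,s_n$ have bounded variation, that $r_n,s_n$ are bounded away from zero, and that*

$$\sum_n(1-\alpha_n)\gamma_n^2=\sum_n(1-\alpha_n)(1-\gamma_n)^2=\sum_n(1-\alpha_n)(1-\beta_n)^2=\infty.$$

*Then $x_n\to P_{\mathcal F}x_1$.*

*Proof.* Here $\omega_{1,n}\asymp\gamma_n$ and $\omega_{2,n}\asymp1-\gamma_n$. For (R), choose the $j$th interval $I$ so that $\sum_{n\in I}\lambda_n\ge2^j$. □

We now determine the admissible power orders. For $a,b,c,p,q\ge0$, say that the controls have *type* $(a,b,c,p,q)$ if they are monotone, satisfy (2.1), and

$$1-\alpha_n\asymp n^{-a},\quad1-\beta_n\asymp n^{-b},\quad\gamma_n\asymp n^{-c},\quad1-\gamma_n\asymp1,\quad r_n\asymp n^{-p},\quad s_n\asymp n^{-q}.$$

The case $\gamma_n\to1$ is obtained by exchanging the two equilibrium problems.

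**Theorem 2.3.** *Fix $\alpha,\beta>0$, $k\in[0,1)$, and $a,b,c,p,q\ge0$.*

(i) *If (1.1) holds, then $x_n\to P_{\mathcal F}x_1$ for all controls of type $(a,b,c,p,q)$ and all data as in Theorem 2.1.*

(ii) *If (1.1) fails, there are controls of this type and data as in Theorem 2.1 for which $\{x_n\}$ converges to a point outside $\mathcal F$. One can take $H$ separable, $A=B=0$, and $S$ nonexpansive.*

*Proof.* (i) The three weights have exponents $c+2p$, $2q-\min\{b,c,q\}$, and $b$, so the series in Theorem 2.1(ii) diverge. If $a<1$, then (R) holds with dyadic intervals. If $a=1$, the other exponents vanish and Corollary 2.2 applies.

(ii) We first construct the iterates and then fit bifunctions to them. Introducing a new orthogonal direction at each step is a device from complexity lower bounds [15].

*Step 1: the controls.* Put $\theta=(1-a)/2$ and $r_*=\min\{\alpha,\beta,1/4\}$. For $n\ge N$, let

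$$\lambda_n=\lambda_*n^{-a},\quad1-\beta_n=\tfrac{1-k}2n^{-b},\quad\gamma_n=\tfrac12n^{-c},\quad r_n=r_*n^{-p},\quad s_n=r_*n^{-q},$$

where $0<\lambda_*\le1/2$. We start from the point $0$ at an index $n_0<N-1$, possibly negative. For $n<N$ we take $\lambda_n=1/2$ and give the other controls their values at $N$. After renumbering, the controls have the required type.

Let $A=B=0$ and $S=T_{r_*}^{F_3}$, where $F_3$ is a third bifunction. Write

$$u_{1,n}=u_n=x_n-r_nM_{1,n},\quad u_{2,n}=v_n=x_n-s_nM_{2,n},\quad u_{3,n}=Sz_n=z_n-r_*M_{3,n}.\tag{2.8}$$

Then $d_n=\sum_i\ell_{i,n}M_{i,n}$, where $\ell_{1,n}=\gamma_nr_n$, $\ell_{2,n}=(1-\gamma_n)s_n$, and $\ell_{3,n}=(1-\beta_n)r_*$. For $n\ge N$,

$$\ell_{i,n}\asymp n^{-\pi_i},\qquad(\pi_1,\pi_2,\pi_3)=(c+p,\,q,\,b).$$

Suppose that some $\pi_i>2\theta$, so that $L=2+\sum_n\lambda_n\ell_{i,n}<\infty$. Take $H=C=\mathbb R$ and $F_i(x,y)=|y-L|-|x-L|$, and let the other bifunctions vanish. Then $\mathcal F=\{L\}$ and $x_{n+1}=x_n+\lambda_n\ell_{i,n}/2$, which proves (ii) in this case.

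We may therefore assume that all $\pi_i\le2\theta\le1$. Since (1.1) fails, $\theta>0$. We choose an exponent $\nu\in(\theta,2\theta]$, and the index $i^*$ of the problem that will remain unsolved, as follows.

(I) If $\pi_2>\theta$, put $\nu=\pi_2$ and $i^*=2$.

(II) If $\pi_2\le\theta<\pi_j$ for some $j\in\{1,3\}$, put $i^*=j$ and $\nu=\theta+\kappa$. Here $\kappa>0$ is so small that $3\kappa\le\nu\le\pi_j$.

(III) If all $\pi_i\le\theta$, then one of $c+2p$, $2q-c$, $2q-b$ exceeds $\theta$. Put $(j,\mu)=(1,c)$ in the first two cases and $(j,\mu)=(3,b)$ in the third. Let $i^*\in\{2,j\}$ maximize $\pi_i$. Then $2\pi_{i^*}-\mu>\theta$, so $\mu<\pi_{i^*}\le\theta$. In particular, either $i^*=1$ and $p>0$, or $i^*=2$ and $q>0$. Put $\nu=\theta+\kappa$, with $\kappa>0$ so small that

$$\nu-\mu\ge3\kappa,\qquad2\pi_{i^*}-\mu-\nu\ge3\kappa.\tag{2.9}$$

We choose, in this order, a small $\eta>0$, a small $\lambda_*$, a large $\Omega$, and a large $N$. The positive constants $K,c_0$ and the implied constants below do not depend on these four choices. For $n\ge N$, put

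$$\varepsilon_n=\lambda_nn^{-\nu},\qquad\delta_n=\lambda_nn^{-2\nu},\qquad\tau_n=\sqrt{\lambda_n/\Omega}.$$

Then $\sum\delta_n<\infty$ and $n\delta_n\ge\varepsilon_n$. Also put $\tau_{N-1}=\sqrt{\varepsilon_N}$, and $\tau_n=0$ for $n<N-1$.

*Step 2: the iterates.* Let $H$ have the orthonormal basis $e,f,e_n$ $(n\ge n_0)$, and let $C=\{x:\langle x,e_n\rangle\ge0\text{ for all }n\}$. Write $x_n=h_ne+\xi_n$ with $\xi_n\perp e$.

Call the index $2$, and in case (III) also $j$, *active*. For active $i$ prescribe

$$M_{i,n}=Q_{i,n}(\xi_n-e-\tau_{i,n}e_n)+\psi_{i,n}f,\qquad Q_{i,n}=\max\{n,N\}^{\pi_i-\nu},$$

except that $Q_{2,n}$ is multiplied by $1+2\eta$ for $n<N-1$ and by $1+\eta$ for $n=N-1$. In case (II) put $M_{j,n}=-e$. For any remaining index put $M_{i,n}=0$ and $F_i=0$.

In cases (I) and (II), let $\psi_{i,n}=0$. In case (III), let $\psi_{i^*,n}=1$, and let $\psi_{i,n}=-\ell_{i^*,n}/\ell_{i,n}$ for the other active index. The $f$-components then cancel in $d_n$. Put $w_n=-\langle d_n,e\rangle\asymp\max\{n,N\}^{-\nu}$. Taking $\tau_{j,n}=0$ and $\tau_{2,n}=\tau_nw_n/(\ell_{2,n}Q_{2,n})\asymp\tau_n$, we obtain

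$$d_n=w_ng_n,\qquad g_n=\chi_n\xi_n-e-\tau_ne_n,\qquad0<\chi_n\le1.$$

Define $C_{n+1}$ by (2.2), that is, by the cut

$$\langle g_n,x_n-w\rangle\ge\tfrac12\lambda_nw_n\|g_n\|^2,\tag{2.10}$$

and let $x_{n+1}=P_{C_{n+1}}0$. Each $C_n$ is nonempty and is preserved by adding positive multiples of $e$. By induction, it is also preserved by the projection onto $\operatorname{span}\{e,e_m:m<n\}$, so $x_n$ lies in that span.

For $n<N-1$ we have $x_{n+1}=x_n+w_ne/4$. Choose $n_0$ so that $1\le h_{N-1}\le1+KN^{-\nu}$. For small $\lambda_*$, the projection of $0$ onto cut $N-1$ satisfies all earlier cuts. Thus

$$x_N=h_N(e+\sqrt{\varepsilon_N}\,e_{N-1}),\qquad h_N-h_{N-1}\asymp N^{-\nu}.$$

Fix $K_1\ge1$ with $w_n\le K_1n^{-\nu}$ for $n\ge N$. We prove by induction that, for $n\ge N$,

$$1\le\|x_n\|\le2,\qquad t_ne\in C_n,\quad\text{where }t_n=\|x_n\|+K_1\varepsilon_n.\tag{2.11}$$

This holds at $N$, since $\|x_N\|\sqrt{1+\varepsilon_N}\,e\in C_N$. Suppose it holds up to $n$. Then $\|x_n-t_ne\|^2\le t_n^2-\|x_n\|^2\lesssim\varepsilon_n$. Hence

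$$\|\xi_n\|^2\lesssim\varepsilon_n,\qquad h_n\ge\|x_n\|-K\varepsilon_n\ge\tfrac12,\qquad1\le\|g_n\|^2\le2.$$

The point $x_n+(K_1\varepsilon_n/\tau_n)e_n$ lies in $C_{n+1}$. Therefore $\|x_{n+1}\|^2-\|x_n\|^2\lesssim\Omega\delta_n$. Summing these bounds gives $\|x_{n+1}\|\le2$ when $N$ is large.

Call a pair $N\le m<l$ *close* if $\Omega\sum_{i=m}^{l-1}i^{-\nu}\le\zeta$, where $\zeta\in(0,1)$ is a constant to be fixed. For a close pair with $l\le n+1$,

$$\|x_l-x_m\|^2\le\|x_l\|^2-\|x_m\|^2\lesssim\zeta\varepsilon_m.$$

Thus $|\langle\xi_m,\xi_l-\xi_m\rangle|\lesssim\sqrt\zeta\,\varepsilon_m$. Since $2\langle x_m,x_l-x_m\rangle\le\|x_l\|^2-\|x_m\|^2$, also $h_l-h_m\lesssim\sqrt\zeta\,\varepsilon_m$. Insert $w=x_l$ in cut $m$ and fix $\zeta$ small. We get

$$\tau_m\langle e_m,x_l\rangle\gtrsim\varepsilon_m,\qquad\langle e_m,x_l\rangle^2\gtrsim\Omega\delta_m.\tag{2.12}$$

We may assume that $\Omega N^{-\nu}\le\zeta/2$, so the pair $(n,n+1)$ is close. Hence $\|x_{n+1}\|-\|x_n\|\gtrsim\Omega\delta_n$. Since $\varepsilon_n-\varepsilon_{n+1}\lesssim\varepsilon_n/n\le\delta_n$, we have $t_{n+1}\ge t_n$ for large $\Omega$. The point $t_ne$ satisfies (2.10), and this completes the induction.

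It follows that $x_n\to\bar x=\bar he$ with $1\le\bar h\le2$.

*Step 3: separation of the iterates.* For $N\le m<n$, put

$$X=\|\xi_m-\xi_n\|,\qquad\upsilon=1-\frac mn,\qquad G=\Omega\sum_{i=m}^{n-1}\delta_i\gtrsim\Omega\upsilon m\delta_m.$$

If $(m,n)$ is close, summing (2.12) over the coordinates $m,\dots,n-1$ gives $X^2\gtrsim G$. Otherwise, the indices $i$ for which $(i,n)$ is close all exceed $m$ and satisfy $\Omega\sum i^{-\nu}\ge\zeta/2$. These coordinates give $X^2\gtrsim\varepsilon_n$ and $\|\xi_n\|^2\gtrsim\varepsilon_n$.

When $n=N$ or $(N,n)$ is close, the last bound also holds, because $\|\xi_N\|^2\ge\varepsilon_N$ and $\|\xi_n-\xi_N\|^2\le\varepsilon_N/4$ for small $\zeta$. Thus $\|\xi_n\|^2\asymp\varepsilon_n$ for all $n\ge N$. For a pair that is not close, we deduce that $\sqrt{\varepsilon_m}\lesssim\|\xi_m\|\le X+\|\xi_n\|\lesssim X$. Since $\langle e_m,x_n\rangle\ge0$, every pair satisfies

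$$X^2+\tau_m\langle e_m,x_n\rangle\gtrsim\varepsilon_m,\qquad X^2\gtrsim\min\{G,\varepsilon_m\}\gtrsim\upsilon\varepsilon_m+\Omega\delta_m.\tag{2.13}$$

Also, $\|x_n\|-\|x_m\|\gtrsim G$ and $h_n^2=\|x_n\|^2-\|\xi_n\|^2$ give

$$h_n-h_m\ge c_0G-K\sqrt{\varepsilon_m}\,X.\tag{2.14}$$

*Step 4: monotonicity.* We show that each set $\Gamma_i=\{(u_{i,n},M_{i,n}):n\ge n_0\}$, defined through (2.8), is monotone. This is trivial if $i$ is not active. Fix an active $i$, and omit it from the notation for $u,M,Q,\psi$. Then

$$u_n=(h_n+\rho_n)e+(1-\rho_n)\xi_n+\rho_n'e_n-\varphi_nf,\qquad0\le\rho_n'\lesssim w_n\tau_n.$$

For $i=1,2$, the numbers $\rho_n,\varphi_n$ are $Q_n,\psi_n$ multiplied by the corresponding step size. For $i=3$, they are $r_*Q_n+\ell_{2,n}Q_{2,n}$ and $r_*\beta_n\psi_n$.

For $n\ge N$, these sequences are sums of products of constants, nonpositive powers of $n$, and $(1-\gamma_n)^{\pm1}$. Hence $|\rho_m-\rho_n|\lesssim\upsilon\rho_m$ for $N\le m<n$.

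In case (I) we have $Q_n=1$, $\psi_n=0$, and $\rho_m\lesssim m^{-\nu}\le m\delta_m/\lambda_*$. In cases (II) and (III) we have $m\delta_m=\lambda_*m^{-2\kappa}$, and the choice of $\kappa$ (see (2.9)) gives

$$\begin{gathered}Q_m-Q_n\asymp\upsilon Q_m,\qquad\rho_m\lesssim m^{-3\kappa},\qquad|\psi_m\varphi_m|\lesssim Q_mm^{-3\kappa},\\|\psi_m-\psi_n|\,|\varphi_m-\varphi_n|\lesssim\upsilon^2Q_mm^{-3\kappa}.\end{gathered}\tag{2.15}$$

In all cases, therefore, $\rho_m$ and $\upsilon\rho_m/G$ are uniformly as small as we wish. So is the ratio of $|\psi_m-\psi_n||\varphi_m-\varphi_n|$ to $(Q_m-Q_n)G$ in cases (II) and (III). In particular, all the points in (2.8) lie in $C$ and have $e$-coordinate at most $3$.

Let $N\le m<n$. By (2.14), the $e$- and $f$-coordinates together contribute at least

$$(Q_m-Q_n)\big(c_0G-K\sqrt{\varepsilon_m}\,X\big)$$

to $\langle M_m-M_n,u_m-u_n\rangle$. The remaining part of $u_m-u_n$ is $(1-\rho_m)(\xi_m-\xi_n)+Y$, where, by (2.13),

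$$\|Y\|\lesssim\upsilon\rho_m\sqrt{\varepsilon_m}+\sqrt{\delta_m/\Omega}\lesssim(\rho_m+\Omega^{-1})X.$$

The inner product of this part with $Q_m\xi_m-Q_n\xi_n$ is therefore at least

$$\tfrac14Q_mX^2-K(Q_m-Q_n)\sqrt{\varepsilon_m}\,X.$$

For $i=2$, the terms containing $\tau_{2,m}$ and $\tau_{2,n}$ add at least $Q_m(c_0\tau_m\langle e_m,x_n\rangle-K\varepsilon_m/\Omega)$. By (2.13), this is at least $-Q_mX^2/8$. Altogether,

$$\langle M_m-M_n,u_m-u_n\rangle\ge\tfrac18Q_mX^2+(Q_m-Q_n)\big(c_0G-K\sqrt{\varepsilon_m}\,X\big).$$

The right side is nonnegative for large $\Omega$, by the arithmetic–geometric mean inequality, since $0\le Q_m-Q_n\lesssim\upsilon Q_m$ and $G\gtrsim\Omega\upsilon\varepsilon_m$.

Now let $m<N$ and $m<n$. We have $M_m=M_n$ unless $n\ge N$, or $i=2$ and $n=N-1$. In these remaining cases compute $G,\upsilon$ for the pair $(N,n)$, taking them to be zero if $n\le N$. Step 2 gives $h_n-h_m\gtrsim N^{-\nu}+G$ for small $\lambda_*$, while $\rho_m-\rho_n\lesssim\eta N^{-\nu}+\upsilon\rho_N$. Thus the $e$- and $f$-coordinates contribute at least $c_0(Q_m-Q_n)N^{-\nu}$.

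If $i=2$, then $Q_m-Q_n\ge\eta Q_N$. The other coordinates contribute at least $-KQ_N\varepsilon_N\ge-K\lambda_*Q_NN^{-\nu}$, so the total is nonnegative.

If $i=j$, the other coordinates contribute at least

$$Q_n\|\xi_n\|\big(\tfrac12\|\xi_n\|-KN^{-\nu}\sqrt{\varepsilon_N}\big).$$

This is nonnegative for $n\le2N$. For $n>2N$ it is at least $-KQ_NN^{-\nu}\varepsilon_N$, while $Q_m-Q_n\gtrsim Q_N$. The total is again nonnegative, and $\Gamma_i$ is monotone.

*Step 5: the bifunctions.* Add the pair $(100e,0)$ to each $\Gamma_i$. This preserves monotonicity. Indeed, it is clear for an index that is not active, and for an active index (2.15) and the formula for $u_n$ give

$$\langle M_n,u_n-100e\rangle\ge(97-o(1))Q_n,$$

uniformly in $n$ as $N\to\infty$. Next, we add one more pair $(u',M')$ to $\Gamma_{i^*}$.

In cases (I) and (II), take $(u',M')=(4e,-e)$. In case (II), $M_n-M'=0$. In case (I), the product $\langle M_n-M',u_n-u'\rangle$ is at least $\eta-K\varepsilon_N$ for $n<N$, and at least $\frac12\|\xi_n\|^2-K\varepsilon_n/\Omega$ for $n\ge N$. Both bounds are nonnegative.

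In case (III), take $(u',M')=(\bar x-f,\ f/2-e/100)$. Here $\psi_n=1$, and $Q_n,\rho_n,\varphi_n$ are uniformly small. Hence

$$\langle M_n-M',u_n-u'\rangle\ge\tfrac12-\tfrac2{100}-o(1)>0.$$

In every case $\langle M',u'-100e\rangle>0$, so the enlarged set is monotone. Moreover, $\langle M',\bar x-u'\rangle>0$.

The vectors $M_{i,n}$ are bounded, so Lemma 1.4 provides the bifunctions $F_i$ not yet defined. By (2.8) and induction, (Υ) generates exactly the sequence of Step 2. Lemma 1.4 also gives $100e\in\mathcal F$ and $\bar x\notin EP(F_{i^*})$. Since $F(S)=EP(F_3)$, we conclude that $\bar x\notin\mathcal F$. □

Taking $F_1=F_2=0$ in Theorem 2.1 gives an application to variational inequalities.

**Corollary 2.4.** *Let $A,B,S$ and the controls satisfy the hypotheses of Theorem 2.1, with $\mathcal F=VI(C,A)\cap VI(C,B)\cap F(S)\ne\emptyset$. In (Υ), take*

$$z_n=\gamma_nP_C(x_n-r_nAx_n)+(1-\gamma_n)P_C(x_n-s_nBx_n).$$

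*Then $x_n\to P_{\mathcal F}x_1$.*

*Remark 2.5.* Theorem KCQ is the special case of Theorem 2.1(i) in which the terms of the series are bounded away from zero. By contrast, the type $(\frac12,\frac14,\frac1{12},\frac1{12},\frac16)$ satisfies (1.1), although all five controls degenerate and all three series in Theorem 2.1(i) converge. The type $(0,0,c,0,0)$ with $c>\frac12$ shows that the positive lower bound on $\gamma_n$ cannot simply be omitted from Theorem KCQ.

*Remark 2.6.* The controls cannot be examined one at a time. The type $(0,0,0,0,q)$ guarantees convergence only for $q\le\frac14$, whereas the type $(0,\frac12,\frac12,0,q)$ does so for all $q\le\frac12$. Thus reducing the weights of two problems can enlarge the admissible range of step sizes for the third. Theorem 2.3 is exact at the level of orders. We do not claim that (R), or the divergence of the three series, is necessary for each individual choice of controls.
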